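# On the Label Complexity of Isotonic Regression with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many responses must be observed to fit an isotonic function whose expected absolute loss is at most $1+\epsilon$ times the optimum. The covariates form a known partially ordered set of size $n$ and width at most $w$, and the responses are arbitrary elements of $\{0,\dots,k\}$. For $k=1$ this is the monotone classification problem of Tao [PODS 2018; arXiv:2506.10775], where the known upper and lower bounds differ by a factor of up to $\log(n/w)\log n$. We show that the worst-case number of queries is, up to absolute constants,
$$\min\Big\{n,\ \frac{kw}{\epsilon^2}+kw\log\Big(2+\frac{n}{kw}\Big)\log\frac2\epsilon\Big\}.$$
Both the upper and the lower bound are new already for $k=1$. The algorithm runs in polynomial time and needs no knowledge of the optimal loss. It uses recursive random partitioning to enclose a nearly optimal solution between two nested upper sets, and then samples only between them.

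## 1 Introduction

In many prediction problems the covariates are cheap, the responses are expensive, and the fitted function must respect an order. Record matching is a standard instance. Similarity scores are computed automatically for every pair of records, a person has to decide whether a pair is a true match, and a rule that accepts one pair should accept every pair with higher scores (Arasu et al., 2010; Tao, 2018). One would like to come close to the best such rule after inspecting few responses.

Let $X$ be a set of $n$ covariates with a known reflexive and transitive relation $\preceq$, so that ties are allowed. We assume that its *width*, the largest number of pairwise incomparable elements, is at most $w$. The responses are given by an unknown and arbitrary function $g:X\to\{0,\dots,k\}$. A function $f:X\to\{0,\dots,k\}$ is *isotonic* if $f(x)\le f(y)$ whenever $x\preceq y$. Put
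$$\mathcal J(f)=\sum_{x\in X}|f(x)-g(x)|,\qquad \mathrm{opt}=\min_{f\text{ isotonic}}\mathcal J(f).$$
A learner adaptively *queries* elements $x$ to see $g(x)$, and then returns an isotonic function $\hat f$.

**Definition 1 (Accuracy and cost).** For $0<\epsilon\le1$, a randomized learner is *$\epsilon$-accurate* if $\mathbb E\,\mathcal J(\hat f)\le(1+\epsilon)\,\mathrm{opt}$ for every $g$. Its *cost* is the maximum over $g$ of the expected number of distinct elements it queries.

The case $k=1$ was studied by Tao (2018) and Tao and Wang (2021), and the best bounds are those of Tao (2025). There a random elimination procedure is shown to be $1$-accurate at cost $O(w\log(1+n/w))$. A coreset construction achieves the ratio $1+\epsilon$ with high probability using
$$O\big(w\epsilon^{-2}\log(1+n/w)\log n\big)\tag{1}$$
queries. The lower bounds for $\epsilon$-accurate learners are $\Omega(w/\epsilon^2)$ and $\Omega(w\log(1+n/w))$. As that paper explains, general agnostic active learners (Balcan et al., 2009; Hanneke, 2025) do not close the gap. They require $\mathrm{opt}$ to be known in order to give a relative guarantee, and their bounds can be quadratic in $w$. The learner of Hanneke (2025) may also return a function that is not isotonic.

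A natural approach is to divide $X$ into $w$ chains, locate a good threshold in each, and reconcile the thresholds afterwards. The following example shows that the thresholds do not carry enough information.

**Example 1.1 (Chains cannot be fitted separately).** Let $k=1$. Take chains $A$, $C$, $C'$ with $10m$, $m$, $10m$ elements, where $A$ lies below the other two and $C$ is incomparable with $C'$. Let $g=1$ on $A$ and $g=0$ on $C$. On $C'$ consider two cases: (I) $g=0$ throughout, and (II) $g=1$ exactly on the lowest $2m$ elements. In both cases the best fit on the chain $A\cup C$ is $1$, and the best fit on $C'$ is $0$.

An isotonic function that equals $1$ somewhere on $A$ has loss at least $11m$ in case (I), where $\mathrm{opt}=10m$. One that vanishes on $A$ has loss at least $12m$ in case (II), where $\mathrm{opt}=9m$. Thus the learner must measure the proportion of ones in $C'$, although the fit on $C'$ alone is never in doubt.

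The bound (1) pays for such measurements in every chain and at every scale. This raises two questions. 1) Must the factor $\epsilon^{-2}$ be paid at every scale? 2) If not, is the sum of the two known lower bounds the true cost? We answer both in the negative. Define
$$\Psi=\min\Big\{n,\ \frac{kw}{\epsilon^2}+kw\log\Big(2+\frac{n}{kw}\Big)\log\frac2\epsilon\Big\}.$$
Theorem 2 gives an $\epsilon$-accurate learner of cost $O(\Psi)$ on every $X$. Theorem 4 gives, for all $n,w,k,\epsilon$, an $X$ on which cost $\Omega(\Psi)$ is necessary. Theorem 3 improves (1) under its own high-probability criterion.

Our basic step is the elimination procedure of Tao (2018, 2025). We prove that its error guarantee holds separately inside every upper set and every lower set. This local form allows the procedure to be iterated, and $O(\log(2/\epsilon))$ rounds identify the region in which precise measurements are needed.

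Section 2 reduces the problem to binary responses. Section 3 analyzes the recursive partitioning, and Section 4 turns it into a learner, which answers the first question. Section 5 constructs the hard instances that answer the second.

## 2 Preliminaries

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A subset $U$ of $Y\subset X$ is an *upper set* of $Y$ if $x\in U$, $y\in Y$ and $x\preceq y$ imply $y\in U$. Its complement in $Y$ is a *lower set*. Upper sets are closed under union and intersection.

By the theorem of Dilworth (1950), applied after breaking ties, $X$ can be partitioned into $w$ chains, some possibly empty. We fix such a partition for the analysis. An upper set meets each chain in a final segment.

Suppose $g$ is binary. For $A\subset X$, let $P(A)$ and $N(A)$ count the elements of $A$ with response $1$ and $0$, respectively, and let
$$\Sigma_b(A)=\sum_{x\in A}(g(x)-b),\qquad b\in\mathbb R.$$
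The loss of the indicator function $\chi_U$ is
$$e(U)=N(U)+P(X\setminus U)=P(X)-2\Sigma_{1/2}(U).$$
Hence, for any sets $V$ and $V'$,
$$e(V')-e(V)=2\Sigma_{1/2}(V\setminus V')-2\Sigma_{1/2}(V'\setminus V).\tag{2}$$

General responses reduce to binary ones by the standard decomposition into level sets (see, e.g., Stout, 2013). For $t=1,\dots,k$, let $e_t$ and $\mathrm{opt}_t$ denote the loss and the optimal loss for the binary responses $\chi_{\{g\ge t\}}$.

**Proposition 1.** *If $U^1,\dots,U^k$ are random upper sets with $\mathbb E\,e_t(U^t)\le(1+\epsilon)\mathrm{opt}_t$, then $\hat f=\sum_t\chi_{U^t}$ is isotonic and $\mathbb E\,\mathcal J(\hat f)\le(1+\epsilon)\mathrm{opt}$.*

*Proof.* A sum of isotonic functions is isotonic, and the triangle inequality gives $\mathcal J(\hat f)\le\sum_te_t(U^t)$. Every isotonic $f$ satisfies $\mathcal J(f)=\sum_te_t(\{f\ge t\})\ge\sum_t\mathrm{opt}_t$. ∎

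The sets $U^t$ need be neither nested nor independent. Until Section 4.3 we take $g$ to be binary, except in Lemma 2.

**Definition 2 (Bracket).** A *bracket* is a pair $(S,T)$ of upper sets of $X$ with $S\subset T$. Its *band* is $B=T\setminus S$. Its *value* $\mathrm{opt}(S,T)$ is the minimum of $e(U)$ over upper sets $U$ with $S\subset U\subset T$.

The upper sets between $S$ and $T$ are exactly the sets $S\cup A$, where $A$ is an upper set of $B$. Any upper set $V$ can be clipped to $(V\cap T)\cup S$, so (2) yields
$$\mathrm{opt}(S,T)\le e(V)+2\Sigma_{1/2}(V\setminus T)-2\Sigma_{1/2}(S\setminus V).\tag{3}$$

## 3 Recursive random partitioning

In this section we construct a bracket whose value is close to $\mathrm{opt}$ and whose band is not much larger than $\mathrm{opt}$ (Theorem 1). The building block is the procedure called RPE in Tao (2025), which we run in continuous time.

**Definition 3 (Random split).** Give each element of $Y\subset X$ an independent exponential clock of rate $1$. Initially all elements are *alive* and $L=U=\emptyset$. When the clock of an alive element $x$ rings, query $x$.

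- If $g(x)=1$, move all alive $y\succeq x$ to $U$.
- If $g(x)=0$, move all alive $y\preceq x$ to $L$.

The moved elements, which include $x$, cease to be alive and are said to be *removed by $x$*. The final pair $(L,U)$ is a *random split* of $Y$.

By induction, $L$ is a lower set and $U$ is an upper set of $Y$ at all times. At each step the next query is uniform among the alive elements.

**Lemma 1.** *Let $(L,U)$ be a random split of $Y$. Then*
$$\mathbb E|A\cap L|\le N(A)\ \text{ for every upper set } A \text{ of } Y,\qquad \mathbb E|A\cap U|\le P(A)\ \text{ for every lower set } A \text{ of } Y.$$

*Proof.* Call $(x,z)$ a conflict if $x\preceq z$, $g(x)=1$ and $g(z)=0$. At any step at which both are alive, $x$ removes $z$ exactly when $x$ is queried, and $z$ removes $x$ exactly when $z$ is queried. These two queries are equally likely. Summing over steps gives
$$\Pr(z\text{ removes }x)=\Pr(x\text{ removes }z).$$

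Let $A$ be an upper set. An element $x\in A\cap L$ with $g(x)=1$ is removed by exactly one $z$. Then $(x,z)$ is a conflict, and $z\in A$. Summing over conflicts inside $A$,
$$\mathbb E\,P(A\cap L)=\sum_{(x,z)}\Pr(z\text{ removes }x)=\sum_{(x,z)}\Pr(x\text{ removes }z)\le\mathbb E\,N(A\cap U).$$
Adding $\mathbb E\,N(A\cap L)$ to both sides proves the first claim. The second is dual. ∎

**Remark 1.** Let $Y=X$ and let $V$ be an optimal upper set. Applying the lemma to $V$ and to $X\setminus V$ gives
$$\mathbb E|V\triangle U|\le\mathrm{opt},\qquad\text{hence}\qquad\mathbb E\,e(U)\le2\,\mathrm{opt}.\tag{4}$$
The second inequality is Tao's guarantee. Charging errors through equally likely pivots is also the device used by Ailon et al. (2008) for ranking and clustering.

The next lemma extends Tao's cost bound to several splits that share their clocks.

**Lemma 2.** *Run $j$ random splits with the same clocks, each on a fixed subset of $X$ and with responses of the form $\chi_{\{g\ge t\}}$. The expected number of distinct queries is $O(jw\log(2+n/(jw)))$.*

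*Proof.* Fix one split and one chain, and let $a(\tau)$ be the number of alive elements of that chain at time $\tau$. Each of them rings at rate $1$. When the $i$th lowest rings, it removes at least $\min\{i,a+1-i\}$ of them, and these minima sum to at least $a^2/4$. Thus $\phi(\tau)=\mathbb E\,a(\tau)$ satisfies $\phi'\le-\mathbb E\,a^2/4\le-\phi^2/4$, which implies $\phi(\tau)\le4/\tau$.

Let $Z(\tau)$ count the elements alive in at least one split, and put $c=4jw$. Then $\mathbb E Z(\tau)\le\min\{n,c/\tau\}$. Queries occur at rate $Z(\tau)$, and at most $Z(1)$ of them occur after time $1$. Their expected number is therefore at most
$$\int_0^1\min\{n,c/\tau\}\,d\tau+c\le c\,\big(2+\ln(1+n/c)\big).\qquad∎$$

Now consider the following procedure, with an integer parameter $q\ge1$.

> **(P)** Let $(L_0,U_0)$ be a random split of $X$. For $i=0,\dots,q-1$, draw fresh clocks, let $L_{i+1}$ be the lower part of a random split of $L_i$, and let $U_{i+1}$ be the upper part of a random split of $U_i$. Return $(S,T)=(U_q,X\setminus L_q)$.

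Each $L_i$ is a lower set of $X$ and each $U_i$ is an upper set of $X$. Since $U_q\subset U_0\subset X\setminus L_q$, the output is a bracket.

**Theorem 1.** *The bracket returned by* **(P)** *satisfies*
$$\mathbb E\,\mathrm{opt}(S,T)\le(1+2^{-q})\,\mathrm{opt},\qquad\mathbb E|T\setminus S|\le2q\,\mathrm{opt}.$$

*Proof.* Let $V$ be an optimal upper set. Put $A_i=V\cap L_i$ and $A'_j=U_j\setminus V$. For all $0\le i,j\le q$, the bracket $(U_j,X\setminus L_i)$ lies inside $(S,T)$. Applying (3) to each of these brackets gives
$$\mathrm{opt}(S,T)\le\mathrm{opt}+\min_{i\le q}\{P(A_i)-N(A_i)\}+\min_{j\le q}\{N(A'_j)-P(A'_j)\}.\tag{5}$$

Let $E_i$ be the event that $P(A_h)>N(A_h)$ for all $h\le i$. The first minimum in (5) is nonpositive outside $E_q$, so it is at most $|A_q|\mathbf 1_{E_q}$. The set $A_i$ is an upper set of $L_i$, and on $E_i$ we have $N(A_i)\le|A_i|/2$. Lemma 1, applied conditionally on the earlier rounds, gives
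$$\mathbb E\big[|A_{i+1}|\mathbf 1_{E_{i+1}}\big]\le\mathbb E\big[N(A_i)\mathbf 1_{E_i}\big]\le\tfrac12\mathbb E\big[|A_i|\mathbf 1_{E_i}\big].$$
So the first minimum has expectation at most $2^{-q}\mathbb E|A_0|$. Dually, the second has expectation at most $2^{-q}\mathbb E|A'_0|$. As $|A_0|+|A_0'|=|V\triangle U_0|$, the first claim follows from (4).

The band is the union of the sets $L_i\setminus L_{i+1}$ and $U_i\setminus U_{i+1}$ for $i<q$. By Lemma 1 with $A=Y$, their conditional expected sizes are at most $P(L_i)\le P(L_0)$ and $N(U_i)\le N(U_0)$. Hence $\mathbb E|T\setminus S|\le q\,\mathbb E\,e(U_0)\le2q\,\mathrm{opt}$. ∎

**Remark 2.** The proof does not require the bracket to contain an optimal set. At each round, either the part of $V$ still outside the bracket can be given up at no loss, or it has a majority of ones and the next split halves it in expectation.

## 4 The learning algorithm

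Uniform sampling from a band $B$ with $O(w/\epsilon^2)$ queries gives excess loss $O(\epsilon|B|)$. The bound on $|B|$ in Theorem 1 is too large for this by a factor $q$, so we first shrink the band with a pilot sample. One lemma covers both sampling steps.

### 4.1 Maximal upper sets of a sample

An *$M$-sample* of a nonempty set $B$ queries each element independently with probability $p=\min\{1,M/|B|\}$. Its expected size is at most $M$. Let $I_x$ indicate that $x$ is sampled, and put
$$\hat\Sigma_b(A)=p^{-1}\sum_{x\in A}I_x\,(g(x)-b).$$
A *maximal upper set at level $b$* is an upper set of $B$ that maximizes $\hat\Sigma_b$. One can be computed by a single minimum cut (Picard, 1976). If $B$ is empty, we make no queries and take the empty set.

**Lemma 3.** *Fix an upper set $W$ of $B$, a level $b\in[0,1]$, and $\lambda\in(0,1]$. There are random variables $R_1,R_2\ge0$ such that every maximal upper set $A$ at level $b$ satisfies*
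$$\Sigma_{b+\lambda}(W\setminus A)\le R_1,\qquad\Sigma_{b-\lambda}(A\setminus W)\ge-R_2.$$
*Their sum $R$ satisfies, for every $\delta\in(0,1)$,*
$$\mathbb ER\le\frac{2w|B|}{\lambda M},\qquad\Pr\Big(R>\frac{(4w+2\ln(1/\delta))|B|}{\lambda M}\Big)\le\delta.$$

*Proof.* Comparing $A$ with $A\cup W$ and with $A\cap W$ shows that $\hat\Sigma_b(W\setminus A)\le0\le\hat\Sigma_b(A\setminus W)$. If $|B|\le M$, then $\hat\Sigma_b=\Sigma_b$ and we may take $R_1=R_2=0$.

Otherwise $p=M/|B|$. With $\xi_x=(g(x)-b)(1-I_x/p)$, the two inequalities above give
$$\Sigma_{b+\lambda}(W\setminus A)\le\sum_{x\in W\setminus A}(\xi_x-\lambda),\qquad-\Sigma_{b-\lambda}(A\setminus W)\le\sum_{x\in A\setminus W}(-\xi_x-\lambda).$$
For each chain $C$, list $C\cap W$ from the bottom up and $C\cap(B\setminus W)$ from the top down. Whatever $A$ is, $W\setminus A$ meets the first list in a prefix and $A\setminus W$ meets the second in a prefix. Let $R_1$ be the sum, over the first lists, of the largest prefix sum of $\xi_x-\lambda$, the empty prefix included. Define $R_2$ in the same way from the second lists and $-\xi_x-\lambda$. These variables satisfy the required inequalities.

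The $\xi_x$ are independent and centered, with $|\xi_x|\le1/p$ and $\mathbb E\xi_x^2\le1/p$. Put $\theta=\lambda p$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{\pm\theta\xi_x}\le1+\theta^2/p\le e^{\theta\lambda}.$$
By the maximal inequality for nonnegative supermartingales, each largest prefix sum exceeds $r$ with probability at most $e^{-\theta r}$. The $2w$ lists are disjoint, so $\theta R$ is stochastically dominated by a sum of $2w$ independent standard exponential variables. Hence $\mathbb E\,\theta R\le2w$ and $\mathbb E\,e^{\theta R/2}\le2^{2w}$. Markov's inequality gives the tail bound. ∎

### 4.2 Shrinking the bracket

Given a bracket $(S,T)$, draw an $M$-sample of its band $B$. Compute maximal upper sets $A^+$ at level $1/4$ and $A^-$ at level $3/4$. Maximizers are not unique, so they need not be nested. However,
$$\hat\Sigma_{3/4}(A^-\setminus A^+)\le\hat\Sigma_{1/4}(A^-\setminus A^+)\le0,$$
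where the last step uses the maximality of $A^+$. Thus $A^-\cap A^+$ is also maximal at level $3/4$, and we replace $A^-$ by it. The *shrunken bracket* is $(S',T')=(S\cup A^-,S\cup A^+)$.

**Proposition 2.** *There is a random variable $D\ge0$ with $\mathbb ED\le32w|B|/M$ such that*
$$\mathrm{opt}(S',T')\le\mathrm{opt}(S,T)+2D,\qquad|T'\setminus S'|\le8\,\mathrm{opt}(S,T)+8D.$$

*Proof.* Choose an upper set $W$ of $B$ with $e(S\cup W)=\mathrm{opt}(S,T)$. Apply Lemma 3 with $\lambda=1/8$ at the levels $1/4$ and $3/4$. Call the resulting sums $R^+$ and $R^-$, and put $D=R^++R^-$. Then $\mathbb ED\le32w|B|/M$.

Since $\Sigma_b$ is nonincreasing in $b$,
$$\Sigma_{1/2}(W\setminus A^+)\le\Sigma_{3/8}(W\setminus A^+)\le R^+,\qquad\Sigma_{1/2}(A^-\setminus W)\ge\Sigma_{5/8}(A^-\setminus W)\ge-R^-.$$
The first claim follows from (3), applied to $(S',T')$ and $V=S\cup W$.

The other two inequalities supplied by Lemma 3 are $\Sigma_{1/8}(A^+\setminus W)\ge-R^+$ and $\Sigma_{7/8}(W\setminus A^-)\le R^-$. They imply
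$$|A^+\setminus W|\le8P(B\setminus W)+8R^+,\qquad|W\setminus A^-|\le8N(W)+8R^-.$$
These two sets cover $A^+\setminus A^-$, and $P(B\setminus W)+N(W)\le\mathrm{opt}(S,T)$. This proves the second claim. ∎

### 4.3 Algorithm

We now return to responses in $\{0,\dots,k\}$.

> **Algorithm 1.** Set $\eta=\epsilon/40$, $q=\lceil\log_2(1/\eta)\rceil$, $M_1=64wq/\eta$ and $M_2=2w/\eta^2$. For each $t=1,\dots,k$, carry out the following steps with the responses $\chi_{\{g\ge t\}}$.
>
> 1. Run **(P)** to obtain $(S,T)$. In each round, use the same clocks for all $t$.
> 2. Shrink $(S,T)$ to $(S',T')$ with a fresh $M_1$-sample.
> 3. Draw a fresh $M_2$-sample of $B'=T'\setminus S'$, compute a maximal upper set $A$ of $B'$ at level $1/2$, and set $U^t=S'\cup A$.
>
> Return $\hat f=\sum_t\chi_{U^t}$.

**Theorem 2.** *Algorithm 1 is $\epsilon$-accurate, has cost $O(\Psi)$, and runs in time polynomial in $n$, $k$ and $\log(2/\epsilon)$.*

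*Proof.* By Proposition 1 it suffices to prove accuracy for binary $g$. Theorem 1 gives
$$\mathbb E\,\mathrm{opt}(S,T)\le(1+\eta)\,\mathrm{opt},\qquad\mathbb E|T\setminus S|\le2q\,\mathrm{opt}.$$
The choice of $M_1$ then makes $\mathbb ED\le\eta\,\mathrm{opt}$ in Proposition 2. Therefore
$$\mathbb E\,\mathrm{opt}(S',T')\le(1+3\eta)\,\mathrm{opt},\qquad\mathbb E|B'|\le8(1+2\eta)\,\mathrm{opt}\le9\,\mathrm{opt}.\tag{6}$$

Condition on $(S',T')$, and choose an upper set $W$ of $B'$ with $e(S'\cup W)=\mathrm{opt}(S',T')$. By (2) and Lemma 3 with $b=1/2$ and $\lambda=\eta$,
$$e(S'\cup A)-\mathrm{opt}(S',T')\le2R+2\eta|W\triangle A|\le2R+2\eta|B'|.\tag{7}$$
The conditional expectation of $R$ is at most $2w|B'|/(\eta M_2)=\eta|B'|$. Combining this with (6),
$$\mathbb E\,e(S'\cup A)\le(1+3\eta+36\eta)\,\mathrm{opt}\le(1+\epsilon)\,\mathrm{opt}.$$

For the cost, step 1 consists of $q+1$ rounds. Each round runs at most $2k$ splits with common fresh clocks, on sets fixed by the earlier rounds. By Lemma 2 these rounds cost $O(qkw\log(2+n/(kw)))$ in total. Steps 2 and 3 cost at most $k(M_1+M_2)=O(kw/\epsilon^2)$. The number of distinct queries also never exceeds $n$.

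The clocks matter only through their order, which is a uniform permutation. The computation thus consists of $O(kq)$ splits and $3k$ minimum cuts. ∎

The theorem also applies to agnostic active learning from a distribution.

**Corollary 1.** *Let $(x,y)$ have any distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is a countable partially ordered set of width at most $w$. Let $\nu$ be the infimum of the error rates of monotone classifiers. For $\epsilon,\alpha\in(0,1]$, a monotone classifier with expected error rate at most $(1+\epsilon)\nu+\alpha$ can be learned from $O(w/\alpha^2)$ unlabeled examples and an expected*
$$O\big(w/\epsilon^2+w\log(2/\alpha)\log(2/\epsilon)\big)$$
*labels, without knowledge of $\nu$.*

*Proof.* A set shattered by upper sets is an antichain, so their VC dimension is at most $w$. For $n$ independent examples, the expected uniform deviation between empirical and true error rates is therefore $O(\sqrt{w/n})$ (Vershynin, 2018, Theorem 8.3.23). Choose $n=O(w/\alpha^2)$ to make it at most $\alpha$.

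Run Algorithm 1 on these examples and extend the output to $\mathcal X$ by upward closure, which leaves it unchanged on the sample. Since $\mathbb E\,\mathrm{opt}\le n\nu$, Theorem 2 gives the claim. ∎

### 4.4 Accuracy with high probability

For a direct comparison with (1), we replace each split by a vote among independent splits.

**Theorem 3.** *Let $k=1$ and $0<\delta\le1/2$. There is a polynomial-time learner that satisfies $\mathcal J(\hat f)\le(1+\epsilon)\,\mathrm{opt}$ with probability at least $1-\delta$ and has cost*
$$O\Big(\frac{w+\log(1/\delta)}{\epsilon^2}+w\log\Big(2+\frac nw\Big)\log\frac2\epsilon\,\log\frac{\log_2(2/\epsilon)}{\delta}\Big).$$

*Proof.* Keep $\eta=\epsilon/40$. Take $q=\lceil\log_{4/3}(32/\eta)\rceil$ and $r=\lceil128\ln((8q+2)/\delta)\rceil$. In **(P)**, run every split $r$ times independently and combine the runs as follows.

- $U_0$ consists of the elements placed in the upper part by more than $r/2$ runs, and $L_0=X\setminus U_0$.
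- $L_{i+1}$ consists of the elements of $L_i$ placed in the lower part by more than $3r/4$ runs.
- $U_{i+1}$ is defined dually.

These are again upper and lower sets, so (5) remains valid. We use the notation of the proof of Theorem 1. By Lemma 1 and the inequalities of Markov and Hoeffding, each of the following events fails with conditional probability at most $e^{-r/128}$.

(i) At most $r/4$ of the initial runs have $|V\triangle U|>8\,\mathrm{opt}$. Then each element of $V\triangle U_0$ lies in $V\triangle U$ for at least $r/4$ of the other runs. Hence $|V\triangle U_0|\le32\,\mathrm{opt}$ and $e(U_0)\le33\,\mathrm{opt}$.

(ii) At most $r/8$ of the runs on $L_i$ have an upper part larger than $16P(L_i)$. Then each element of $L_i\setminus L_{i+1}$ lies in the upper part of at least $r/8$ of the other runs. Hence $|L_i\setminus L_{i+1}|\le128P(L_i)$.

(iii) If $P(A_i)>N(A_i)$, then the lower parts of the runs on $L_i$ contain on average at most $9|A_i|/16$ elements of $A_i$. In that case $|A_{i+1}|\le3|A_i|/4$.

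Together with the duals of (ii) and (iii), these are $4q+1$ events, so all of them hold with probability at least $1-\delta/2$. When they do, (5) and (ii) give
$$\mathrm{opt}(S,T)\le\big(1+32(3/4)^q\big)\mathrm{opt}\le(1+\eta)\,\mathrm{opt},\qquad|T\setminus S|\le Kq\,\mathrm{opt},$$
where $K=128\cdot33$.

Put $w'=2w+\ln(6/\delta)$, and run steps 2 and 3 with $M_1=32Kw'q/\eta$ and $M_2=2w'/\eta^2$. Apply the tail bound of Lemma 3 three times, each with failure probability $\delta/6$. With probability at least $1-\delta/2$ we obtain $D\le\eta\,\mathrm{opt}$ in Proposition 2 and $R\le\eta|B'|$ in (7). Then (6) holds without the expectations, and (7) gives $\mathcal J(\hat f)\le(1+39\eta)\,\mathrm{opt}$.

By Lemma 2 the cost is $O(qrw\log(2+n/w))+M_1+M_2$, which is of the stated order. ∎

**Remark 3.** We may assume $\epsilon\ge1/n$, since otherwise the bound permits querying everything. For $\delta$ inverse polynomial in $n$, the cost is then
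$$O\big((w+\log n)/\epsilon^2+w\log(2+n/w)\log n\log(2/\epsilon)\big).$$
Compared with (1), the factor multiplying $w\log(1+n/w)\log n$ drops from $\epsilon^{-2}$ to $\log(2/\epsilon)$.

## 5 Hard instances

We show that every term of $\Psi$ is needed on a disjoint union of chains. Such an order can be realized by points in the plane under coordinatewise comparison.

Let $s=\min\{kw,n\}$ and $m=\lfloor n/s\rfloor$. Take $s$ chains of $m$ elements each, called *segments*. Stack them into at most $w$ mutually incomparable chains, with at most $k$ segments in each. Place the remaining $n-sm$ elements at the bottom of one chain, with response $0$.

On the $t$th segment from the bottom of a chain, the responses will be $g(x)=t-1+z_x$ with bits $z_x\in\{0,1\}$. If the bits are nondecreasing within every segment, then $g$ is isotonic. Throughout this section, $Q$ is the cost of an $\epsilon$-accurate learner on this set.

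For $k=1$, bounds of the following two forms are due to Tao (2025). We include proofs because we need them for all $n$ and $k$.

**Lemma 4.** *We have $Q\ge s\log_2(m+1)$ and $Q=\Omega(s\min\{m,\epsilon^{-2}\})$.*

*Proof.* There are $(m+1)^s$ isotonic choices of the bits. Each has $\mathrm{opt}=0$ and must be returned exactly with probability one. For almost every value of the learner's random seed, the sequences of observed bits therefore form a binary prefix code with $(m+1)^s$ words. Their average length is at least $s\log_2(m+1)$, which proves the first bound.

For the second, put $\gamma=2\epsilon+8/\sqrt m$. If $\gamma>1/4$, then $\min\{m,\epsilon^{-2}\}=O(1)$ and the first bound suffices. Otherwise give each segment an independent uniform sign $\sigma$, and draw its bits independently with mean $1/2+\sigma\gamma$. Fitting the likelier value on each segment shows that $\mathbb E\,\mathrm{opt}\le sm(1/2-\gamma)$.

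Fix a segment, say the $t$th of its chain. On it let $h=\chi_{\{\hat f\ge t\}}$, $a=m^{-1}\sum_x(2h(x)-1)$ and $\zeta_x=z_x-1/2-\sigma\gamma$. The loss of $\hat f$ on the segment is at least
$$\sum_x|h(x)-z_x|=\frac m2-\gamma m\sigma a-\sum_x(2h(x)-1)\zeta_x.$$
Since $h$ is nondecreasing, the last sum equals $H_m-2H_i$ for some $i$, where $H_0,\dots,H_m$ are the partial sums of the $\zeta_x$. As $\mathbb EH_m=0$, Doob's $L^2$ inequality bounds its expectation by $2\sqrt m$.

Let $\tau$ be the expected number of queries in the segment. Let $\mathbb P_\pm$ be the laws of the seed and the observations given $\sigma=\pm1$. The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm\gamma$ is at most $16\gamma^2$. By the chain rule, the two divergences between $\mathbb P_+$ and $\mathbb P_-$ have average at most $16\gamma^2\tau$. Since $|a|\le1$, Pinsker's inequality gives
$$\mathbb E[\sigma a]\le\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\gamma\sqrt{8\tau}.$$
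Averaging over segments, and using the concavity of the square root and the accuracy of the learner, we obtain
$$\frac12-\gamma^2\sqrt{8Q/s}-\frac2{\sqrt m}\le(1+\epsilon)\Big(\frac12-\gamma\Big)\le\frac12-\gamma+\frac\epsilon2.$$
Because $\epsilon/2+2/\sqrt m=\gamma/4$, this yields $Q\ge9s/(128\gamma^2)$, as required. ∎

The next lemma shows that the factor $\log(2/\epsilon)$, which enters Algorithm 1 through the number of rounds, cannot be removed. Even on noiseless responses, the learner must rule out a noisy block at every scale.

**Lemma 5.** *If $\epsilon\le1/36$ and $m\ge\epsilon^{-4}$, then $Q\ge\frac s4\log_4m\cdot\log_{36}(1/\epsilon)$.*

*Proof.* Let $g_0$ be the response function with all bits zero. On $g_0$ the learner returns $g_0$ with probability one.

Number the elements of each segment from the top. For each power $b$ of $4$ with $1/\epsilon\le b\le m/4$, call the positions $b+1,\dots,4b$ a *block*. The blocks are disjoint, and each segment has at least $\log_4(\epsilon m)-2\ge\frac12\log_4m$ of them. Fix a block, let $Y$ be the number of its elements queried on $g_0$, and put $\tau=\mathbb EY$. It suffices to show that
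$$\tau\ge\log_{36}\frac1{6\epsilon},\tag{8}$$
because the right-hand side is at least $\frac12\log_{36}(1/\epsilon)$. If $\tau>3b/20$, then (8) follows from $b\ge1/\epsilon$. So assume $\tau\le3b/20$.

Obtain a random $g$ from $g_0$ by setting each bit of the block to $1$ independently with probability $5/6$. Let $G$ be the number of bits so changed. Under $g$, the function $g_0$ has loss $G$. Raising $g_0$ by one on the top $4b$ elements of the segment gives an isotonic function with loss $4b-G$. Hence $\mathbb E\,\mathrm{opt}\le3b/2$, and returning $g_0$ incurs excess loss at least $2G-4b$.

With probability at least $1/2$ the seed is such that $Y\le2\tau$. Fix such a seed. With probability $6^{-Y}$, none of the $Y$ bits that the learner would read in the block is changed. It then behaves as on $g_0$ and returns $g_0$. Conditionally on this event,
$$\mathbb E[2G-4b]=\tfrac53(3b-Y)-4b=b-\tfrac53Y\ge b/2.$$
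The output is always isotonic, so the excess loss is never negative. Accuracy therefore requires
$$\tfrac12\cdot36^{-\tau}\cdot\tfrac b2\le\epsilon\cdot\tfrac{3b}2,$$
which is (8). ∎

**Theorem 4.** *For all positive integers $n,w,k$ and all $0<\epsilon\le1$, there is a partially ordered set of size $n$ and width at most $w$ on which every $\epsilon$-accurate learner has cost $\Omega(\Psi)$.*

*Proof.* If $kw\ge n$, then $s=n$ and Lemma 4 gives $Q\ge n$. Otherwise $s=kw$ and $m\ge n/(2kw)$. Put $F=\log(2+m)\log(2/\epsilon)$. It suffices to prove that $Q=\Omega(s\min\{m,\epsilon^{-2}+F\})$.

If $m<\epsilon^{-4}$, then $F=O(\epsilon^{-2})$ and the second bound of Lemma 4 gives the claim. If $m\ge\epsilon^{-4}$, then $Q=\Omega(sF)$, by Lemma 5 when $\epsilon\le1/36$ and by the first bound of Lemma 4 otherwise. Combining this with the second bound of Lemma 4 completes the proof. ∎

## 6 Conclusion

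Theorems 2 and 4 determine the label complexity of isotonic regression under absolute loss, up to constants, simultaneously in the size, the width, the number of response levels and the accuracy. For monotone classification the answer is
$$\Theta\big(\min\{n,\ w/\epsilon^2+w\log(2+n/w)\log(2/\epsilon)\}\big).$$
The factor $\epsilon^{-2}$ is paid once, on a band whose expected size is at most a constant times the optimal loss. Finding that band takes $O(\log(2/\epsilon))$ random splits and one pilot sample, and the corresponding logarithmic factor in the cost is unavoidable.

The matching bounds concern expected loss and the worst order of a given size and width. We have not shown that the dependence on $\delta$ in Theorem 3 is optimal, and we have not treated other convex losses.
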